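# Memory Thresholds for ADMM with the Limited Memory BFGS Update on Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal alternating direction method of multipliers (ADMM) of Gu and Yamashita builds its proximal matrix by the limited memory BFGS update. Its initial matrix requires an upper estimate of a maximum eigenvalue, and their experiments suggest that a poor estimate does little harm. We show how far this tolerance extends. Let the estimate be too large by a factor $\kappa$, let $h$ be the memory and $\beta$ the penalty parameter, and let $0<\mu<L$ be the extreme eigenvalues of $A^\top A$. For least squares in two variables with the worst right-hand side, the number of iterations needed for a fixed small accuracy grows like $\kappa$ if $h<2+\beta/L$, like $\sqrt\kappa$ if $2+\beta/L<h<2+\beta/\mu$, and like $\log\kappa$ if $h>2+\beta/\mu$. The lower bounds hold in every dimension $n\ge2$, from the zero initial point, on open sets of right-hand sides. In the first regime the update gains at most a constant factor over a fixed proximal matrix, whereas the full BFGS update needs only $O(n\log\kappa)$ iterations. For an explicit Lasso problem with $\beta\ge1$, the count jumps from order $\kappa$ to order $\log\kappa$ as $h$ passes $2+\beta$.

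## 1 Introduction

Our subject is the regularized least squares problem
$$\text{minimize}\quad F(x)=f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\qquad x\in\mathbb R^n, \tag{1.1}$$
where $g$ is closed, proper and convex. We assume that $Q=A^\top A$ is positive definite, with extreme eigenvalues $\mu\le L$. For a penalty parameter $\beta>0$, put $M=Q+\beta I$. The proximal ADMM for the splitting $x=y$, with proximal matrix $T_k=H_k^{-1}-M$, is
$$\begin{aligned}
x^{k+1}&=x^k+H_k(\lambda^k+\beta y^k+A^\top b-Mx^k),\\
y^{k+1}&=\arg\min_y\{g(y)+\langle\lambda^k,y\rangle+\tfrac\beta2\|x^{k+1}-y\|^2\},\\
\lambda^{k+1}&=\lambda^k-\beta(x^{k+1}-y^{k+1}).
\end{aligned}\tag{1.2}$$
The choice $H_k=M^{-1}$ is the classical ADMM. A linearized method avoids the linear system by keeping $H_k$ equal to
$$H_0=\xi^{-1}I,\qquad \xi=\kappa\,\lambda_{\max}(M),\qquad\kappa\ge1. \tag{1.3}$$

Gu and Yamashita [4] improve $H_0$ by the BFGS update with the pairs $(s_j,Ms_j)$, where $s_j=x^{j+1}-x^j$. They show that this preserves $T_k\succeq0$. Their method ADM-BFGS uses all pairs. Their method ADM-LBFGS applies the last $\min\{k,h\}$ pairs to the fixed matrix (1.3), as in [10]. The later papers [5, 6] treat the Broyden family and indefinite proximal terms.

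Computing $\lambda_{\max}(M)$ dominates the running time of ADM-LBFGS in the larger experiments of [4], so the effect of a crude estimate matters. In the first setting of [4, Table 4], raising $\kappa$ from $1.01$ to $100$ multiplies the iteration count of a fixed proximal method by about $46$. For ADM-LBFGS with $h=10$ the factor is below $7$. This tolerance is one of the two conclusions drawn from those experiments [4, Section 3.4]. It leads to the question of how the iteration count of ADM-LBFGS grows with $\kappa$.

The closest earlier results concern unconstrained minimization with full memory. Powell [11] reduced the unit-step BFGS and DFP methods on two-variable quadratics to scalar recurrences, and found that BFGS corrects a large eigenvalue much faster than DFP. We follow his strategy of seeking a scalar recurrence. Rodomanov and Nesterov [12], developing the potential function approach of Byrd and Nocedal [2], proved that the superlinear phase of BFGS starts after a number of steps that is logarithmic in the initial error of the matrix.

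For limited memory, Liu and Nocedal [9] proved linear convergence and observed the importance of the initial scaling. Exact line searches give finite termination on quadratics [8], but (1.2) has no line search. Failures of L-BFGS with line searches are known for nonsmooth functions [1] and for specially constructed smooth functions [3]. To our knowledge, the memory needed to correct a wrong initial scale has not been determined.

We start from $x^0=y^0=\lambda^0=0$ and never stop updating, as in [4, Table 4]. With $F^*$ the optimal value, we study
$$N_h(\kappa,\delta)=\min\{k:\ F(x^k)-F^*\le\delta\,(F(0)-F^*)\}$$
as $\kappa\to\infty$, with the data, $\beta$, $h$ and a small $\delta$ fixed. We prove the following.

1. Let $g=0$ and $\mu<L$, and let $\mu'$ be the second smallest distinct eigenvalue of $Q$. If $h<2+\beta/\mu$, then $N_h=\Omega(\sqrt\kappa)$ on a nonempty open set of $b$. If $h<2+\beta/\mu'$, then $N_h=\Theta(\kappa)$ on a nonempty open set. If $h<2+\beta/L$, then $N_h=\Theta(\kappa)$ for almost every $b$.
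2. For $g=0$ and $n=2$, the worst-case orders $\kappa$, $\sqrt\kappa$ and $\log\kappa$ are exact, and they are separated by the thresholds $2+\beta/L$ and $2+\beta/\mu$.
3. The jump from $\kappa$ to $\log\kappa$ also occurs for a two-variable Lasso problem with $A=I$ and $\beta\ge1$.

For every $h$ and $\beta$, the linear regime contains two-variable problems with $L/\mu$ arbitrarily close to one. Thus even a memory far larger than the dimension cannot replace the full update.

Section 2 reduces the method to a scalar recurrence with delay. Section 3 proves the bounds for least squares, Section 4 treats the Lasso example, and Section 5 concludes.

**Notations.** The norm is Euclidean, and $\|z\|_X^2=z^\top Xz$. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, never depend on $\kappa$ or on the iteration index. We write $a\asymp a'$ if $ca\le a'\le Ca$. The symbol $o(1)$ refers to $\kappa\to\infty$.

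## 2 ADMM with the L-BFGS update and its scalar recurrence

In this section we show that, while the step direction turns slowly, two scalar sequences govern the method. Constants here depend only on $Q$, $\beta$, $h$ and the parameters named in each statement.

### 2.1 Normalized form of the iteration

Put $\varepsilon=1/\kappa$, $m=h-1$, and
$$K=I-\beta M^{-1},\quad D=M/\xi,\quad \alpha_-=\frac{\mu}{\mu+\beta},\quad\alpha_+=\frac{L}{L+\beta},\quad c_0=\frac{\mu+\beta}{L+\beta}.$$
Then $\alpha_-I\preceq K\preceq\alpha_+I$ and $c_0\varepsilon I\preceq D\preceq\varepsilon I$. For $\rho>0$,
$$m\,\frac{\rho}{\rho+\beta}<1\iff h<2+\frac\beta\rho, \tag{2.1}$$
and the same holds with both inequalities reversed.

When $g=0$, scheme (1.2) gives $\lambda^k=0$, $y^k=x^k$ and $x^{k+1}=x^k-H_kQ(x^k-x^*)$, where $x^*$ is the solution. We use the variables $z_k=M^{1/2}(x^k-x^*)$ and $X_k=M^{1/2}H_kM^{1/2}$. If $u_k$ is the unit vector along $z_{k+1}-z_k$, the BFGS update becomes
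$$U_k(X)=P_k+(I-P_k)X(I-P_k),\qquad P_k=u_ku_k^\top .$$

**Definition 2.1.** An *orbit from time $k_0$* starts with $z_{k_0}\neq0$ and unit vectors $u_{k_0-h},\dots,u_{k_0-1}$, and continues for $k\ge k_0$ by
$$X_k=U_{k-1}\circ\dots\circ U_{k-h}(D),\quad r_k=Kz_k,\quad v_k=-X_kr_k,\quad z_{k+1}=z_k+v_k,\quad u_k=\frac{v_k}{\|v_k\|}.$$

Each $U_k$ preserves the semidefinite order, fixes $I$, and satisfies $U_k(tX)\succeq tU_k(X)$ for $0\le t\le1$. Hence $c_0\varepsilon I\preceq X_k\preceq I$; the upper bound is [4, Theorem 2.2]. In particular $\|z_{k+1}\|\ge(1-\alpha_+)\|z_k\|$, so no step vanishes.

Since $U_0\circ U_0=U_0$, ADM-LBFGS with $g=0$ and $A^\top b\ne0$ is an orbit from time $1$, with $u_j=u_0$ for $j<0$.

Define
$$\phi_k=\tfrac12z_k^\top Kz_k,\qquad q_k=r_k^\top X_kr_k,\qquad\alpha_k=u_k^\top Ku_k .$$
For $g=0$, $\phi_k=F(x^k)-F^*$. We have $\|v_k\|^2\le q_k$, $\ 2\alpha_-\phi_k\le\|r_k\|^2\le2\phi_k$, and $\phi_{k+1}=\phi_k-q_k+\frac12\alpha_k\|v_k\|^2$. Therefore
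$$c_0\alpha_-\varepsilon\phi_k\le\tfrac12q_k\le\phi_k-\phi_{k+1}\le q_k,\qquad\phi_{k+1}\asymp\phi_k. \tag{2.2}$$

### 2.2 Properties of the step lengths and turning angles

Let $\theta_k$ be the angle between $u_{k-1}$ and $u_k$. The matrix $G_k=X_k-P_{k-1}$ is positive semidefinite and annihilates $u_{k-1}$. With
$$a_k=-u_{k-1}^\top r_k,\qquad\gamma_k=r_k^\top G_kr_k,$$
we have the orthogonal decomposition $v_k=a_ku_{k-1}-G_kr_k$, and $q_k=a_k^2+\gamma_k$. Since $r_{k+1}=r_k+Kv_k$,
$$a_{k+1}=\frac{q_k}{\|v_k\|}-\alpha_k\|v_k\|\ge(1-\alpha_+)\sqrt{q_k}>0. \tag{2.3}$$
Whenever $a_k>0$, and so for all $k>k_0$, we put $d_k=\gamma_k/a_k$. Then $a_k=\|v_k\|\cos\theta_k$, and
$$a_k\tan\theta_k=\|G_kr_k\|,\qquad(1-\alpha_+)a_k\le a_{k+1}\le(1-\alpha_k)a_k+d_k. \tag{2.4}$$

**Lemma 2.2.** *For $k>k_0$ we have $\sqrt{q_k}\asymp\|v_k\|\asymp a_k\asymp a_{k+1}$, $\ d_k=O(a_k)$ and $a_k^2\ge c\varepsilon\phi_k$. Moreover,*
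$$a_{k+1}=(1-\alpha_k)a_k+d_k+O(\theta_k^2a_k). \tag{2.5}$$

*Proof.* Let $k\ge k_0$ and write $X_{k+1}=U_k(Y)$, where $Y=U_{k-1}\circ\dots\circ U_{k-m}(D)$. Since $U_{k-h}(D)\succeq c_0\varepsilon I\succeq c_0D$, we have $X_k\succeq c_0Y$. Also $\gamma_{k+1}=\|p\|_Y^2$, where
$$p=(I-P_k)r_{k+1}=r_k+Kv_k+a_{k+1}u_k.$$
By (2.3), $\|p\|_{X_k}\le2\sqrt{q_k}+a_{k+1}=O(a_{k+1})$. Thus $\gamma_{k+1}=O(a_{k+1}^2)$.

For $k>k_0$ this gives $a_k\le\|v_k\|\le\sqrt{q_k}\le Ca_k$. The other comparisons follow from (2.2) and (2.4). Finally, (2.3) reads
$$a_{k+1}=(a_k+d_k)\cos\theta_k-\alpha_ka_k/\cos\theta_k,$$
and $\cos\theta_k\ge c$. This proves (2.5). ∎

To obtain a recurrence for $d_k$, set
$$\Pi_{k,j}=(I-P_{k-j})\cdots(I-P_{k-1}),\qquad w_{k,j}=\Pi_{k,j}^\top u_{k-j-1},\qquad\sigma_k=\|\Pi_{k,h}r_k\|_D^2 .$$
Unrolling the $h$ updates gives
$$G_k=\Pi_{k,h}^\top D\,\Pi_{k,h}+\sum_{j=1}^mw_{k,j}w_{k,j}^\top,\qquad\|w_{k,j}\|\le\theta_{k-j},\qquad\sigma_k\le2\varepsilon\phi_k. \tag{2.6}$$
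Let $e_k=u_k-u_{k-1}$ and $\bar\theta_k=\max_{1\le j\le m}\theta_{k-j}$, with $\bar\theta_k=0$ if $m=0$.

**Lemma 2.3.** *For $k\ge k_0+h$ and $1\le j\le m$,*
$$\Pi_{k,h}r_k=r_k+O(a_k),\qquad w_{k,j}=-e_{k-j}+O(\bar\theta_k^2),\qquad w_{k,j}^\top r_k=d_{k-j}+O(\bar\theta_ka_k). \tag{2.7}$$
*The first estimate also holds for $m=0$. Consequently,*
$$a_kd_k=\sigma_k+\sum_{j=1}^md_{k-j}^2+O(\bar\theta_ka_k^2). \tag{2.8}$$

*Proof.* By Lemma 2.2, $a_i\asymp a_k$ and $r_k-r_i=O(a_k)$ for $k-m\le i\le k$. Hence
$$u_l^\top r_k=-a_{l+1}+u_l^\top(r_k-r_{l+1})=O(a_k),\qquad k-h\le l<k. \tag{2.9}$$
Applying the $h$ projections one at a time gives the first estimate.

Put $i=k-j$ and $w=(I-P_i)u_{i-1}=u_{i-1}-\cos\theta_i\,u_i$. Then $w\perp u_i$, $\|w\|\le\bar\theta_k$ and $w=-e_i+O(\bar\theta_k^2)$. The vector $w_{k,j}$ results from applying $I-P_l$ to $w$ for $l=i+1,\dots,k-1$. Since $u_l=u_i+O(\bar\theta_k)$, each projection subtracts an $O(\bar\theta_k^2)$ multiple of $u_l$. This proves the second estimate.

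Together with (2.9), it also gives $w_{k,j}^\top r_k=w^\top r_i+O(\bar\theta_ka_k)$. Now
$$w^\top r_i=-a_i+(a_i+d_i)\cos^2\theta_i=d_i+O(\bar\theta_k^2a_k),$$
which proves the third estimate. Substituting it in (2.6) yields (2.8). ∎

### 2.3 The two sides of the threshold

If we drop the error terms and freeze $\alpha_k$ and $\sigma_k$, then (2.5) and (2.8) become
$$a_{k+1}=(1-\alpha)a_k+d_k,\qquad a_kd_k=\sigma+\sum_{j=1}^md_{k-j}^2. \tag{2.10}$$
A positive equilibrium satisfies $d=\alpha a$ and $\alpha(1-m\alpha)a^2=\sigma$. For $\sigma>0$ it exists exactly when $m\alpha<1$. The next two lemmas show that this condition also governs the actual iteration. The first says that, below the threshold, steps much longer than $\sqrt{\varepsilon\phi_k}$ must shrink.

**Lemma 2.4.** *Let $m\bar\alpha<1$. There are $\eta\in(0,1)$ and an integer $J\ge h$ with the following property. If $k\ge k_0+J+h$ and*
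$$\theta_j\le\eta,\qquad\varepsilon\phi_j\le\eta a_j^2,\qquad\alpha_j\le\bar\alpha\qquad(k-J\le j\le k),$$
*then $a_{k+1}\le(1-\eta)a_k$.*

*Proof.* Otherwise there are counterexamples with $\eta\to0$ and $J\to\infty$. In each, shift $k$ to $0$ and scale the orbit so that $a_0=1$. By Lemma 2.2 and a diagonal argument, we may assume that $a_j$ converges for each $j\le1$, and that $d_j,\alpha_j$ converge for each $j\le0$. Since $|\alpha_j-\alpha_{j-1}|\le2\theta_j$, all $\alpha_j$ have the same limit $\alpha\in[\alpha_-,\alpha_+]$, and $m\alpha<1$.

The limits satisfy (2.10) with $\sigma=0$ for all $j\le0$. They also satisfy $a_j>0$, $\ 0\le d_j\le Ca_j$ and $a_1\ge a_0$. The last inequality means $d_0\ge\alpha a_0>0$. For $m=0$ this contradicts (2.10), so let $m\ge1$.

If some $d_j$ vanished, then so would its $m$ predecessors, and hence all its successors, including $d_0$. Thus every $d_j$ is positive. Subtracting consecutive equations in (2.10) gives
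$$a_{j+1}(d_{j+1}-d_j)=\alpha a_jd_j-d_{j-m}^2,$$
that is,
$$\frac{d_{j+1}}{d_j}-1=\frac{a_j}{a_{j+1}}\left(\alpha-\frac{d_{j-m}^2}{\sum_{i=1}^md_{j-i}^2}\right),\qquad j\le-1. \tag{2.11}$$
Here $c\le a_j/a_{j+1}\le1/(1-\alpha)$, so $\nu=\sup_{j\le-1}d_{j+1}/d_j$ is finite. The bracket in (2.11) is at most $\alpha-1/S$, where $S=\sum_{i=0}^{m-1}\nu^{2i}$.

We claim that $\nu<1$. Suppose that $\nu=1+t$ with $t\ge0$. For $l\ge1$ and $0\le i<m$, the inequality $2^{l-1}\le l!$ gives $\binom{2i}{l}\le2i(m-1)^{l-1}$. Summing over $i$, we find $S\le m\sum_{l\ge0}((m-1)t)^l$, and so
$$\frac1S\ge\frac{1-(m-1)t}{m}.$$
If $\alpha<1/S$, then (2.11) gives $\nu<1$. Otherwise it gives
$$(1-\alpha)t\le\alpha-\frac1S\le\alpha-\frac{1-(m-1)t}m,$$
which is $0\le(\alpha-1/m)(1+t)$. Both cases are contradictions, and the claim follows.

Finally let $T=\sup_{j\le0}d_j/a_j$, so that $\alpha\le T<\infty$. For every $j\le-1$,
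$$\frac{d_{j+1}}{a_{j+1}}\le\frac{\nu\,d_j/a_j}{1-\alpha+d_j/a_j}\le\frac{\nu T}{1-\alpha+T}\le\nu T .$$
Hence $T\le\nu T$, a contradiction. ∎

Above the threshold there is an increasing quantity, namely
$$W_k=\sum_{j=1}^m(m+1-j)\,d_{k-j}^2-\tfrac12a_k^2 .$$

**Lemma 2.5.** *Let $m\underline\alpha>1$ and $k\ge k_0+h$. Then $|W_k|\le Ca_k^2$. There is $\eta'>0$ such that $W_{k+1}-W_k\ge ca_k^2$ whenever $\alpha_k\ge\underline\alpha$ and $\theta_k,\bar\theta_k\le\eta'$.*

*Proof.* The first bound follows from Lemma 2.2. By (2.5) and (2.8),
$$\begin{aligned}
W_{k+1}-W_k&=md_k^2-\sum_{j=1}^md_{k-j}^2-\tfrac12(a_{k+1}^2-a_k^2)\\
&=\sigma_k+\Big(m-\frac1{\alpha_k}\Big)d_k^2+\Big(\frac1{\alpha_k}-\frac12\Big)(d_k-\alpha_ka_k)^2+O\big((\theta_k+\bar\theta_k)a_k^2\big).
\end{aligned}$$
The quadratic form in $(a_k,d_k)$ is positive definite, uniformly for $\alpha_k\in[\underline\alpha,\alpha_+]$. It absorbs the error term when $\eta'$ is small. ∎

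## 3 Iteration bounds for least squares

### 3.1 Lower bounds in every dimension

We first show that the iterates follow a line almost to its minimizer. They then become trapped at steps of length $O(\sqrt\varepsilon)$. The following definition covers both least squares and the example of Section 4.

**Definition 3.1.** A family of orbits, indexed by $\kappa$ and starting from a common time $k_0$, is *aligned* if
$$z_{k_0}\to\bar z,\qquad u_j=\bar u+O(\varepsilon)\quad(k_0-h\le j<k_0),$$
where $\bar u^\top K\bar z<0$ and $\bar z$ is not a multiple of $\bar u$.

Let $\hat z=\bar z+\hat t\bar u$ minimize $\frac12z^\top Kz$ on the line $\bar z+\mathbb R\bar u$, with minimum value $\hat\phi$. Then $\hat t>0$ and $\hat\phi>0$. Put $\hat\alpha=\bar u^\top K\bar u$. In this subsection $\kappa$ is sufficiently large, and constants may depend on the family. Define
$$\omega_k=\frac{a_k}{\sqrt{\varepsilon\phi_k}},\qquad R=\max\Big\{\sqrt2\,h,\ 2\sqrt{h/\alpha_-}\Big\},\qquad k_1=\min\{k\ge k_0:\omega_k\le R\}.$$

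**Lemma 3.2.** *For an aligned family, $k_1\asymp\log\kappa$, and $\theta_k\le\sqrt\varepsilon$ for $k<k_1$. The points $z_{k_0},\dots,z_{k_1}$ lie within $o(1)$ of the segment $[\bar z,\hat z]$. Moreover $z_{k_1}\to\hat z$ and $u_{k_1-1}\to\bar u$.*

*Proof.* Since $a_{k_0}\to-\bar u^\top K\bar z>0$, we have $k_1>k_0$. The angles before time $k_0$ are $O(\varepsilon)$. Let $k_0\le k<k_1$, and suppose that the earlier angles are at most $\sqrt\varepsilon$. Then $\|G_k\|\le h\varepsilon$ by (2.6), so
$$\theta_k\le\frac{\sqrt2\,h\sqrt\varepsilon}{\omega_k}\le\sqrt\varepsilon,\qquad d_k\le\frac{2ha_k}{\omega_k^2}\le\frac{\alpha_-a_k}2 .$$
By induction and (2.4),
$$(1-\alpha_+)a_k\le a_{k+1}\le(1-\alpha_-/2)\,a_k,\qquad k_0\le k<k_1. \tag{3.1}$$
In particular the total length of these steps is bounded.

For $k_0\le k\le\min\{k_1,\varepsilon^{-1/4}\}$ we have $u_{k-1}=\bar u+O(\varepsilon^{1/4})$. Hence, with $t_k=\sum_{j=k_0}^{k-1}\|v_j\|$,
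$$z_k=\bar z+t_k\bar u+o(1),\qquad a_k=\hat\alpha(\hat t-t_k)+o(1), \tag{3.2}$$
uniformly in $k$. Thus $\phi_k\asymp1$ in this range. Inequalities (3.1) now show that $\omega_k$ first falls to $R$ after $\Theta(\log\kappa)$ steps, well before time $\varepsilon^{-1/4}$. The remaining claims follow from (3.2), because $a_k>0$ and $a_{k_1}\to0$. ∎

**Lemma 3.3.** *Consider an aligned family. Let $m\bar\alpha<1$, and let $k_2\le\infty$ be the first $k\ge k_1$ with $\alpha_k>\bar\alpha$. For all integers $k$ with $k_1-m\le k\le k_2$,*
$$a_k\asymp d_k\asymp\sqrt{\varepsilon\phi_k},\qquad\sigma_k\asymp\varepsilon\phi_k,\qquad\theta_k\le C\sqrt\varepsilon,\qquad\phi_{k+1}\ge(1-C\varepsilon)\phi_k. \tag{3.3}$$

*Proof.* Take $\eta,J$ from Lemma 2.4. By Lemma 2.2 and (2.2), there is $C_1\ge1$ with $C_1^{-1}\le\omega_{k+1}/\omega_k\le C_1$ for $k>k_0$. Put
$$R_1=\max\{R,\eta^{-1/2}\},\qquad R_2=C_1^{J+1}R_1,\qquad c_1=c_0\alpha_-,\qquad\Lambda=\max\{R_2,2\}/c_1 .$$
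Since $k_1\to\infty$, the index restrictions of Section 2 are met below. If $k\ge k_1-m$ and $\omega_k\le R_2$, the first estimate in (2.7) gives $\|\Pi_{k,h}r_k\|^2\ge\alpha_-\phi_k$. Hence
$$\sigma_k\ge c_1\varepsilon\phi_k,\qquad d_k\ge\frac{\sigma_k}{a_k}\ge\frac{c_1}{R_2}\sqrt{\varepsilon\phi_k}. \tag{3.4}$$
We prove by induction that
$$\omega_k\le R_2,\qquad\theta_k\le\Lambda d_k/\sqrt{\phi_k}. \tag{3.5}$$
At each index, (3.5) implies (3.3), by (3.4), (2.2), (2.6) and Lemma 2.2.

For $k_1-m\le k<k_1$ we have $\omega_k\le C_1^mR\le R_2$. The angle bound then follows from $\theta_k\le\sqrt\varepsilon$ and (3.4). Now let $k_1\le k\le k_2$, and assume (3.5) at the earlier indices.

*The bound on $\omega_k$.* If $\omega_j\le R_1$ for some $j\in[k-J-1,k]$, then $\omega_k\le R_2$. Otherwise $k-J-1>k_1$, and Lemma 2.4 applies at index $k-1$. It gives $a_k\le(1-\eta)a_{k-1}$. Since $\phi_k\ge(1-C\varepsilon)\phi_{k-1}$, we obtain $\omega_k\le\omega_{k-1}\le R_2$.

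*The bound on $\theta_k$.* The induction hypothesis gives $\bar\theta_k=O(\sqrt\varepsilon)$. By (2.4), (2.6) and $\phi_{k-j}\ge\phi_k$,
$$a_k\theta_k\le\|G_kr_k\|\le\varepsilon\sqrt{2\phi_k}+\frac\Lambda{\sqrt{\phi_k}}\sum_{j=1}^m|w_{k,j}^\top r_k|\,d_{k-j}.$$
By (2.7), the sum equals
$$\sum_{j=1}^m(w_{k,j}^\top r_k)^2+O(\sqrt\varepsilon\,a_k^2)=\gamma_k-\sigma_k+O(\varepsilon^{3/2}\phi_k).$$
Using (3.4) and $\Lambda c_1\ge2$, we conclude that
$$a_k\theta_k\le\frac{\Lambda\gamma_k}{\sqrt{\phi_k}}+\varepsilon\sqrt{\phi_k}\,\big(\sqrt2-2+O(\sqrt\varepsilon)\big)\le\frac{\Lambda\gamma_k}{\sqrt{\phi_k}} .$$
Every smallness condition on $\varepsilon$ used here is independent of $k$, so the induction is complete. ∎

It remains to bound $k_2$ from below. For this we use
$$\Gamma_k=\frac{\beta\alpha_{k-1}}{1-\alpha_{k-1}}\;r_k^\top Mr_k .$$
In the original variables, $\Gamma_k$ is $\|\nabla f(x^k)\|^2$ times the Rayleigh quotient of $Q$ at $s_{k-1}$. This is Joachimsthal's classical first integral [7] for geodesics on a level ellipsoid of $f$. The trapped iteration almost conserves it.

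**Lemma 3.4.** *In the setting of Lemma 3.3, for $k_1\le k\le\min\{k_2,k_1+\kappa\}+1$,*
$$|\log\Gamma_k-\log\Gamma_{k_1}|\le C\big(\sqrt\varepsilon+\varepsilon(k-k_1)\big).$$

*Proof.* The proof is given in Appendix A. ∎

Now let $g=0$. We call $b$ *generic* if $A^\top b$ is neither zero nor an eigenvector of $Q$. When $\mu<L$, almost every $b$ is generic. For such $b$, put
$$\rho_0=\frac{\|A^\top b\|_Q^2}{\|A^\top b\|^2},\qquad\hat x=\frac{A^\top b}{\rho_0},\qquad\delta_0=\frac{f(\hat x)-F^*}{f(0)-F^*},\qquad\rho_1=\frac{\rho_0\|\nabla f(\hat x)\|^2}{2\mu\,(f(\hat x)-F^*)} .$$
The point $\hat x$ is the result of one steepest descent step from $0$ with an exact line search, and $\delta_0>0$.

**Theorem 3.5.** *Let $g=0$, let $b$ be generic, and fix $\beta>0$, $h\ge1$ and $0<\delta<\delta_0$. For all sufficiently large $\kappa$:*

*(i) $N_h(\kappa,\delta)\ge c\log\kappa$.*

*(ii) If $h<2+\beta/\rho_0$, then $N_h(\kappa,\delta)\ge c\sqrt\kappa$.*

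*(iii) If $h<2+\beta/\min\{\rho_1,L\}$, then $N_h(\kappa,\delta)\ge c\kappa$.*

*(iv) If $h<2+\beta/L$, then for every $k\ge0$,*
$$F(x^k)-F^*\ge\tfrac12\delta_0\,(1-C/\kappa)^k\,(F(0)-F^*).$$

*Proof.* Since $x^1=A^\top b/\xi\to0$, the orbits are aligned, with $k_0=1$, $\bar z=-M^{1/2}x^*$ and $\bar u$ along $M^{1/2}A^\top b$. The point $\hat z$ corresponds to $\hat x$, so $\hat\phi=\delta_0\phi_0$ and $\hat\alpha=\rho_0/(\rho_0+\beta)$. The sequence $\phi_k$ decreases and $\phi_{k_1}\to\hat\phi$. Thus Lemma 3.2 proves (i).

For any $\bar\alpha$ with $m\bar\alpha<1$, Lemma 3.3 gives
$$\phi_k\ge(\hat\phi-o(1))(1-C\varepsilon)^{k-k_1},\qquad k_1\le k\le k_2+1. \tag{3.6}$$
Hence $N_h(\kappa,\delta)\ge\min\{k_2-k_1,\,c\kappa\}$.

In case (ii), relation (2.1) lets us choose $\bar\alpha>\hat\alpha$. If $k_2$ is finite, then
$$\bar\alpha<\alpha_{k_2}\le\hat\alpha+o(1)+C\sqrt\varepsilon\,(k_2-k_1+1).$$
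So $k_2-k_1\ge c\sqrt\kappa$, which proves (ii).

If $h<2+\beta/L$, choose $\bar\alpha=\alpha_+$. Then $k_2=\infty$, which proves (iv) and this case of (iii).

If $h<2+\beta/\rho_1$, choose $\bar\rho>\rho_1$ with $h<2+\beta/\bar\rho$, and put $\bar\alpha=\bar\rho/(\bar\rho+\beta)$. By Lemma 3.2, $\Gamma_{k_1}\to\rho_0\|\nabla f(\hat x)\|^2$. Also $r_k^\top Mr_k=\|\nabla f(x^k)\|^2\ge2\mu\phi_k$. If $k_2\le k_1+\kappa$, then Lemma 3.4 and (3.6) give
$$\bar\rho<\frac{\beta\alpha_{k_2}}{1-\alpha_{k_2}}\le\frac{\Gamma_{k_2+1}}{2\mu\phi_{k_2+1}}\le(\rho_1+o(1))\,e^{C\varepsilon(k_2+1-k_1)} .$$
Therefore $k_2-k_1\ge c\kappa$ in all cases, which completes (iii). ∎

**Remark 3.6.** Suppose that $A^\top b$ is the sum of an eigenvector for $\mu$ and an eigenvector for the next eigenvalue $\mu'$. In their span, $\nabla f(\hat x)$ is orthogonal to $A^\top b$. Hence
$$2(f(\hat x)-F^*)=\|\nabla f(\hat x)\|_{Q^{-1}}^2=\frac{\rho_0\|\nabla f(\hat x)\|^2}{\mu\mu'},$$
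so $\rho_1=\mu'$. By continuity, (iii) applies on a nonempty open set of $b$ whenever $h<2+\beta/\mu'$, however large $L$ is. Likewise, $\rho_0$ can be arbitrarily close to $\mu$, so (ii) applies on a nonempty open set whenever $h<2+\beta/\mu$.

### 3.2 Matching upper bounds for two variables

In the plane, a stagnating orbit turns in a fixed sense. It must therefore meet the directions in which Lemma 2.5 applies, if there are any. Constants in this subsection depend only on $Q,\beta,h$, except in the $\Theta$ statements.

**Lemma 3.7.** *Let $n=2$, $\kappa\ge2$ and $m\alpha_+>1$. There is $\zeta\in(0,1/2)$ with the following property. If $k_0<k'\le k''$ and $\phi_{k''+1}\ge(1-\zeta^2)\phi_{k'}$ along an orbit, then $k''-k'\le C\sqrt\kappa$. If also $m\alpha_->1$, then $k''-k'\le C\log\kappa$.*

*Proof.* Scale the orbit so that $\phi_{k'}=1$, and let $\mathcal I=[k',k'']$. The constants below are independent of $\zeta$, provided that $\zeta$ is small. By (2.2) and Lemma 2.2,
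$$c\sqrt\varepsilon\le a_k\le\sqrt2\,\zeta,\qquad k\in\mathcal I .$$
Hence $p_k=(I-P_{k-1})r_k$ satisfies $\|p_k\|\asymp1$. Because $n=2$, the matrix $G_k$ is a multiple of $I-P_{k-1}$. So $G_kr_k=\gamma_kp_k/\|p_k\|^2$ and $\tan\theta_k=d_k/\|p_k\|$. Therefore
$$\theta_k\asymp d_k\le Ca_k\le C\zeta,\qquad k\in\mathcal I. \tag{3.7}$$

If $m\alpha_->1$, put $\underline\alpha=\alpha_-$. Otherwise fix $\underline\alpha\in(1/m,\alpha_+)$. We claim that every subinterval $\mathcal I'\subset\mathcal I$ on which $\alpha_k\ge\underline\alpha$ satisfies
$$|\mathcal I'|\le C\log\kappa,\qquad\sum_{k\in\mathcal I'}a_k\le C\zeta. \tag{3.8}$$
We may discard the first $h$ indices of $\mathcal I'$. On the rest, Lemma 2.5 gives
$$W_{k+1}-W_k\ge ca_k^2\ge c'|W_k|,\qquad|W_k|,\,|W_{k+1}|\le C\zeta^2 .$$
Thus $W_k$ increases. Its modulus decays geometrically while it is negative and grows geometrically once it is positive. Consequently $\sum\sqrt{|W_k|}\le C\zeta$, and only $O(\log\kappa)$ of these moduli exceed any fixed multiple of $\varepsilon$. Since $c\varepsilon\le a_k^2\le C(|W_k|+|W_{k+1}|)$, both parts of (3.8) follow.

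If $m\alpha_->1$, we take $\mathcal I'=\mathcal I$ and are done.

In the other case, $\det[u_{k-1},r_k]$ has modulus $\|p_k\|\ge c$ and changes by $O(\zeta)$ per step. Its sign is therefore constant on $\mathcal I$. Since
$$\det[u_{k-1},v_k]=-\frac{\gamma_k}{\|p_k\|^2}\det[u_{k-1},r_k],$$
the vector $u_k$ always turns in the same sense.

The unit circle contains an arc of fixed length $\ell\in(0,\pi)$ on which $u^\top Ku\ge\underline\alpha$. If $\sum_{\mathcal I}\theta_k>5\pi$, then $u_k$ crosses this arc completely. By (3.7), the indices of one crossing form a subinterval $\mathcal I'$ with $\sum_{\mathcal I'}\theta_k\ge\ell-C\zeta$. But (3.7) and (3.8) bound this sum by $C\zeta$, which is impossible for small $\zeta$.

Hence $\sum_{\mathcal I}d_k\le C\sum_{\mathcal I}\theta_k\le C$. Summing the last inequality of (2.4) gives
$$c\sqrt\varepsilon\,|\mathcal I|\le\alpha_-\sum_{\mathcal I}a_k\le a_{k'}+\sum_{\mathcal I}d_k\le C .\qquad∎$$

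**Theorem 3.8.** *Let $g=0$, $\kappa\ge2$ and $0<\delta\le1/2$. In every dimension, $N_h(\kappa,\delta)\le C\kappa\log(1/\delta)$. For $n=2$ and every $b$,*
$$N_h(\kappa,\delta)\le\begin{cases}C\sqrt\kappa\,\log(1/\delta)&\text{if }h>2+\beta/L,\\ C\log\kappa\,\log(1/\delta)&\text{if }h>2+\beta/\mu.\end{cases}$$
*Consequently, if $n=2$, $\mu<L$, and $\delta$ is fixed and sufficiently small, then as $\kappa\to\infty$,*
$$\sup_bN_h(\kappa,\delta)=\begin{cases}\Theta(\kappa)&\text{if }h<2+\beta/L,\\ \Theta(\sqrt\kappa)&\text{if }2+\beta/L<h<2+\beta/\mu,\\ \Theta(\log\kappa)&\text{if }h>2+\beta/\mu.\end{cases}$$

*Proof.* The first bound follows from (2.2). By Lemma 3.7 and (2.1), $\phi_k$ falls by the factor $1-\zeta^2$ in every block of $C\sqrt\kappa$, respectively $C\log\kappa$, iterations. This gives the two planar bounds. The matching lower bounds are parts (iii), (ii) and (i) of Theorem 3.5, together with Remark 3.6. ∎

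### 3.3 Comparison with the full BFGS update

For $g=0$, the linearized method $H_k\equiv H_0$ is gradient descent with step $1/\xi$, so it needs $\Theta(\kappa)$ iterations for fixed $\delta$. In case (iii) of Theorem 3.5, ADM-LBFGS therefore gains at most a factor independent of $\kappa$.

Discarding old pairs causes this loss. The next bound adapts the determinant argument of [12, Section 4] to iteration (1.2).

**Proposition 3.9.** *Let $g=0$, $\kappa\ge2$ and $0<\delta<1$. ADM-BFGS reaches relative accuracy $\delta$ within $C(n\log\kappa+\log(1/\delta))$ iterations, where $C$ depends only on $\mu,L,\beta$.*

*Proof.* Here $X_0=D$ and $X_{k+1}=U_k(X_k)$, and again $c_0\varepsilon I\preceq X_k\preceq I$. Put $\ell_k=q_k/\|v_k\|^2=u_k^\top X_k^{-1}u_k\ge1$. The determinant formula for BFGS is $\det X_{k+1}=\ell_k\det X_k$, so $\prod_k\ell_k\le(\kappa/c_0)^n$.

The vector $r_k+v_k$ has component $-(\ell_k-1)v_k$ along $u_k$, and orthogonal component $r_k+\ell_kv_k$. Hence
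$$\|r_k+v_k\|_{X_{k+1}}^2\le\big((\ell_k-1)^2+\ell_k(\ell_k-1)\big)\|v_k\|^2\le2(\ell_k-1)q_k .$$
Since $r_{k+1}=(r_k+v_k)-(I-K)v_k$, convexity and Bernoulli's inequality give
$$\frac{q_{k+1}}{q_k}\le\Big(1-\alpha_-+\sqrt{2(\ell_k-1)}\Big)^2\le1-\alpha_-+\frac{2(\ell_k-1)}{\alpha_-}\le(1-\alpha_-)\,\ell_k^{\,C}.$$
Finally $\phi_k\le C\kappa q_k$ and $q_0\le2\phi_0/\kappa$. Thus $\phi_k\le C(\kappa/c_0)^{Cn}(1-\alpha_-)^k\phi_0$. ∎

## 4 A Lasso example

We now take $g(x)=\tau\|x\|_1$ with the rule $\tau=0.1\|A^\top b\|_\infty$ used in [4]. Let
$$A=I_2,\qquad b=(10,5)^\top,\qquad\tau=1. \tag{4.1}$$
The solution is $x^*=(9,4)^\top$, and $F(x)-F^*=\frac12\|x-x^*\|^2$ on the nonnegative quadrant.

**Theorem 4.1.** *For problem (4.1), fix $\beta\ge1$, $h\ge1$ and $0<\delta<1/485$. As $\kappa\to\infty$,*
$$N_h(\kappa,\delta)=\begin{cases}\Theta(\kappa)&\text{if }h<2+\beta,\\ \Theta(\log\kappa)&\text{if }h>2+\beta.\end{cases}$$

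*Proof.* Put $\alpha=1/(1+\beta)\le1/2$ and $\mathbf 1=(1,1)^\top$. Let $P$ be the orthogonal projector onto $\mathbb Rb$, so that $P\mathbf 1=0.12\,b$. The $y$-step applies soft thresholding at level $1/\beta$ to $x^{k+1}-\lambda^k/\beta$.

For large $\kappa$, the first iteration gives $x^1=\varepsilon\alpha b$, $y^1=0$ and $\lambda^1=-\beta x^1$. Then $H_1=\alpha(P+\varepsilon(I-P))$, and
$$x^2=\alpha(b+\lambda^1)=\alpha b+O(\varepsilon).$$
Since $5\alpha>1/\beta$, we get $y^2=x^2+x^1-\mathbf 1/\beta$ and $\lambda^2=-\mathbf 1$. Both steps are positive multiples of $b$, so $H_2=H_1$ and
$$x^3-x^2=H_2(b-2\cdot\mathbf 1-x^2+\beta x^1)=\alpha(0.76-\alpha)\,b+O(\varepsilon).$$
Thus $x^3\to\bar x=\alpha(1.76-\alpha)b$, where $0<\alpha(1.76-\alpha)\le0.63$.

If $\lambda^k=-\mathbf 1$ and $x^{k+1}$ has positive entries, then $y^{k+1}=x^{k+1}$ and $\lambda^{k+1}=-\mathbf 1$. So from time $3$, as long as its iterates stay positive, the method is $x^{k+1}=x^k-H_k(x^k-x^*)$.

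This recursion defines an aligned family with $k_0=3$ and $K=\alpha I$. Its line minimizer is $\hat x=Px^*=0.88\,b$, and
$$\hat\phi=\frac1{10}=\frac{F(0)-F^*}{485}.$$
By Lemma 3.2, the recursion stays within $o(1)$ of $[\bar x,\hat x]$ up to time $k_1$. Afterwards $\|x^k-x^*\|^2\le1/5+o(1)$, because $\phi_k$ decreases. All its iterates are therefore positive, and it coincides with (1.2) for every $k\ge3$.

If $h<2+\beta$, then $m\alpha<1$. Lemma 3.3 with $\bar\alpha=\alpha$ gives the lower bound, and (2.2) gives the upper bound. If $h>2+\beta$, the two bounds follow from Lemmas 3.2 and 3.7. ∎

With the memory $h=10$ of [4], this problem takes $\Theta(\log\kappa)$ iterations for $\beta=7$ and $\Theta(\kappa)$ iterations for $\beta=9$.

## 5 Conclusions

The tolerance of ADM-LBFGS to an overestimated maximum eigenvalue depends on how the memory compares with $\beta/\mu$. For least squares with $\mu<L$ in any dimension, a bound $o(\sqrt\kappa)$ for all right-hand sides and accuracies requires $h\ge2+\beta/\mu$, and a bound $o(\kappa)$ requires $h\ge2+\beta/\mu'$. In two variables both thresholds and all three orders of growth are exact.

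The lower bounds are asymptotic in $\kappa$, with constants that depend on the data, so they do not conflict with the measurements in [4]. They concern the fixed initial matrix (1.3). The usual adaptive scaling of [9] is not covered, and it need not preserve $T_k\succeq0$. We have not determined the order when $h$ equals a threshold, or the memory that suffices for a logarithmic bound when $n\ge3$.

## Appendix A. Approximate conservation of $\Gamma_k$

*Proof of Lemma 3.4.* For $k_1-m\le k\le\min\{k_2,k_1+\kappa\}$, Lemmas 3.2 and 3.3 give
$$\phi_k\asymp1,\qquad a_k\asymp d_k\asymp\sqrt\varepsilon,\qquad\sigma_k\asymp\gamma_k\asymp\varepsilon,\qquad\theta_k=O(\sqrt\varepsilon).$$
On this range define the bounded vectors
$$p_k=\frac{(I-P_{k-1})Mr_k}{r_k^\top Mr_k},\qquad\chi_k=\frac{e_k}{d_k}+p_k .$$
From now on let $k\ge k_1$ in this range.

We first identify the direction in which $u_k$ turns. The decomposition of $v_k$ gives $a_ke_k=-G_kr_k+O(\varepsilon^{3/2})$. We have $\Pi_{k,h}=I-P_{k-1}+O(\sqrt\varepsilon)$ and $\Pi_{k,h}r_k=r_k+O(\sqrt\varepsilon)$. Since $D$ is a multiple of $M$,
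$$\Pi_{k,h}^\top D\,\Pi_{k,h}r_k=\sigma_kp_k+O(\varepsilon^{3/2}).$$
By (2.6) and (2.7), it follows that
$$a_ke_k=\sum_{j=1}^md_{k-j}e_{k-j}-\sigma_kp_k+O(\varepsilon^{3/2}).$$
Divide by $\gamma_k=a_kd_k$, and use (2.8) and $p_{k-j}=p_k+O(\sqrt\varepsilon)$. This yields
$$\chi_k=\sum_{j=1}^m\frac{d_{k-j}^2}{\gamma_k}\chi_{k-j}+O(\sqrt\varepsilon).$$
The weights sum to $1-\sigma_k/\gamma_k+O(\sqrt\varepsilon)\le1-c$. Hence $\|\chi_k\|\le C(\varrho^{k-k_1}+\sqrt\varepsilon)$ for a constant $\varrho\in(0,1)$. Equivalently,
$$e_k=-d_kp_k+O(E_k),\qquad E_k=\varepsilon+\sqrt\varepsilon\,\varrho^{k-k_1}. \tag{A.1}$$

Next we compute the change of $\Gamma_k$. Put $\psi_k=u_{k-1}^\top Mr_k/(r_k^\top Mr_k)$. Since $KM=M-\beta I$,
$$u_{k-1}^\top KMr_k=u_{k-1}^\top Mr_k+\beta a_k .$$
Thus $u_{k-1}^\top Kp_k=(1-\alpha_{k-1})\psi_k+O(\sqrt\varepsilon)$, and (A.1) gives
$$\alpha_k-\alpha_{k-1}=-2(1-\alpha_{k-1})\psi_kd_k+O(E_k).$$
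From $r_{k+1}=r_k+a_kKu_{k-1}+O(\varepsilon)$ we also get
$$\log\frac{r_{k+1}^\top Mr_{k+1}}{r_k^\top Mr_k}=2\psi_ka_k+O(\varepsilon).$$
Combining these two relations with (2.5), we obtain
$$\log\frac{\Gamma_{k+1}}{\Gamma_k}=-\frac{2\psi_k}{\alpha_{k-1}}(d_k-\alpha_{k-1}a_k)+O(E_k)=-\frac{2\psi_k}{\alpha_{k-1}}(a_{k+1}-a_k)+O(E_k).$$

The ratio $\psi_k/\alpha_{k-1}$ is bounded and changes by $O(\sqrt\varepsilon)$ per step. Therefore
$$\log\Gamma_k+\frac{2\psi_ka_k}{\alpha_{k-1}}$$
changes by $O(E_k)$ per step. Its second term is $O(\sqrt\varepsilon)$, and $\sum_{j=k_1}^{k-1}E_j\le\varepsilon(k-k_1)+C\sqrt\varepsilon$. Summing the changes proves the lemma. ∎
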